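# Template-Free PAC Finite-Time Safety Guarantees for Sample-Based Barrier Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study barrier certificates for discrete-time systems with known dynamics, where the barrier conditions are imposed at all states but only on $M$ i.i.d. disturbance samples. Existing probably approximately correct (PAC) bounds for such certificates grow with the complexity of the barrier template. We ask whether an unrestricted template can actually produce a false safety claim, and how many samples prevent this.

At an initial state fixed in advance, no complexity assumption is needed. If $(1-\epsilon)^M\le\delta$, then with confidence $1-\delta$ every robust certificate that accepts the state guarantees $k$-step safety with probability at least $(1-\epsilon)^k$, for all $k\le M$. Both the sample size and the range of $k$ are exact. For stochastic certificates with margin $\tau$, $\ln(8+1/\delta)/(2\tau^2)$ samples validate all horizons at once. For piecewise polynomial systems with semi-algebraic safe sets, we also obtain template-free guarantees that are uniform over the initial state.

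Finally, we determine the optimal order of the sample size that keeps the true risk below twice the certified risk plus $\epsilon\le1/16$, at fixed confidence. At a fixed state it is $k/\epsilon$ for robust certificates and $k/\epsilon+k^2$ for stochastic ones. Uniformly over states, in dimension $n\ge4$ and for safe sets of bounded algebraic complexity, it is $(nk/\epsilon)\ln(k/\epsilon)$ for dynamics affine in the state and $(nk/\epsilon)(k+\ln(1/\epsilon))$ for dynamics of any fixed higher degree.

## 1 Introduction

Barrier certificates reduce the safety of a stochastic system to inequalities on a single function [6, 7]. When the disturbance distribution is unknown, these inequalities can only be imposed on observed disturbances. One must then decide how far to trust a function that was fitted to the same data on which it is checked.

Wu, Wagner, Ong and Xue [1] answer this by showing that the barrier *inequality* generalizes to unseen disturbances. Their sample sizes therefore involve the VC dimension, the number of parameters, or the Rademacher complexity of the template. Two of their three guarantees cover only one step from one state, and the multi-step and state-uniform extensions are left as future work.

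A user, however, relies on the *safety conclusion*, which may survive when the inequality does not. We ask when that conclusion can be false if the template is unrestricted. Our starting point is that a sampled certificate is an exact certificate for the system driven by the empirical distribution, and this system does not depend on the template. The difficulty is that it reuses the same samples at every step. Our contributions are as follows.

1. **State-pointwise guarantees without complexity terms.** We extend both one-step safety guarantees of [1] to multiple steps and remove their dependence on the template (Theorems 1 and 2). For the jet-engine example of [1], the sufficient sample size drops from more than $10^8$ for one step to $34{,}579$ for all horizons.

2. **State-uniform guarantees for nonlinear dynamics.** For piecewise polynomial systems with semi-algebraic safe sets, we prove template-free guarantees for all initial states simultaneously (Theorems 3 and 4). They use no Lipschitz constant and no stability assumption.

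3. **Matching lower bounds.** We determine the worst-case sample sizes up to constant factors (Theorem 5). Stochastic certificates without a margin can fail after order $\sqrt M$ steps, by a birthday effect. State-uniform validity has a cost nearly linear in the horizon for affine dynamics, but a quadratic cost for one fixed three-dimensional quadratic system.

### Related Work

The closest work is [1]. Its sequel [2] treats infinite-time safety by the scenario approach [5], with a sample size linear in the number of barrier parameters. The bound in [3] for piecewise affine barriers also grows with the number of parameters, and [4] additionally needs Lipschitz constants. Holdout validation, as in [9], avoids complexity terms by testing a finished candidate on new data. We analyze certificates on the data that produced them.

Empirical models are well studied in dynamic programming. Sharp rates are known for finite state spaces [12, 13], and limit laws are derived in [14]. Ng and Jordan [10] bound the complexity of trajectories through the algebraic form of the dynamics, using independent disturbance sequences. Koiran and Sontag [11] showed that the VC dimension of a recurrent network grows logarithmically in the input length for linear activations and linearly for polynomial ones. Our affine/polynomial dichotomy has the same origin. Their lower bounds do not transfer directly, because a sampled certificate must withstand all $M^k$ recombinations of the samples.

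Several of our tools are classical. The converse part of Lemma 1 uses the familiar fact that an exit probability is a barrier function (see [8]). Lemma 2 combines Hoeffding's averaging argument [15] with Finner's inequality [16], and its exponent is that of the read-$k$ bound in [17]. The proof of Theorem 3 uses Dudley's packing argument [18], Warren's bound [19] and offset symmetrization [20]. A convex transform there plays the role of the total-variance argument of [12]. Example 3 adapts a coupon-collector lower bound for consistent learners [21].

**Organization.** Section 2 defines the certificates and the problem. Section 3 states the results. Section 4 presents the extremal systems and compares sample sizes, and Section 5 concludes. Proofs are collected in Appendix A.

**Notation.** The closure and interior of a set $\mathbb A$ are $\overline{\mathbb A}$ and $\mathbb A^\circ$. We write $\mathrm PF$ for the integral of $F$ under $\mathrm P$, and $\mathrm{kl}(v,q)$ for the relative entropy between Bernoulli laws. The probability that $k$ uniform draws from $M$ objects are distinct is $b_{M,k}$. Thus $b_{M,k}=0$ for $k>M$, and
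$$1-\frac{k(k-1)}{2M}\le b_{M,k}\le e^{-k(k-1)/(2M)}.\tag{1}$$

## 2 Preliminaries

**System model.** The system is
$$x(t+1)=f(x(t),d(t)),\qquad t\in\mathbb N,$$
where $x(t)\in\mathbb R^n$ and $f$ is a known Borel map. The disturbances are i.i.d. with an unknown law $\mathrm P$ on a compact set $\mathbb D$. The safe set $\mathbb X$ is compact, and $\widehat{\mathbb X}$ is a compact set containing $\mathbb X\cup f(\mathbb X\times\mathbb D)$. Both $f$ and $\mathbb X$ are fixed before sampling.

We observe $D^M=(d^{(1)},\dots,d^{(M)})\sim\mathrm P^M$, with empirical law $\widehat{\mathrm P}$. A statement holds *with confidence* $1-\delta$ if it holds on an event of $\mathrm P^M$-probability at least $1-\delta$. Throughout, $\epsilon,\delta\in(0,1)$ and horizons satisfy $k\ge1$.

**$k$-step risk.** Let $q_k(x)$ be the probability that the trajectory from $x$ is outside $\mathbb X$ at some time $t\le k$. Then $q_0=0$ on $\mathbb X$, $q_t=1$ outside $\mathbb X$, and
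$$q_{t+1}(x)=\mathrm P\,q_t(f(x,\cdot)),\qquad x\in\mathbb X.\tag{2}$$
The *empirical risk* $\hat q_k$ is defined in the same way with $\widehat{\mathrm P}$ in place of $\mathrm P$.

The following conditions are the sample-based constraints of [1], with the template removed.

**Definition 1 (Sampled RBF).** Given $\gamma\in(0,1)$, a function $h:\mathbb R^n\to\mathbb R$ is a sampled robust barrier function if $h\le0$ on $\overline{\widehat{\mathbb X}\setminus\mathbb X}$ and
$$h(f(x,d^{(j)}))\ge\gamma h(x)\qquad\forall x\in\mathbb X,\ j=1,\dots,M.$$
At each $x\in\mathbb X$ with $h(x)>0$, it *claims* the $k$-step risk $\kappa=0$.

**Definition 2 (Sampled SBF).** Given a margin $\tau\in[0,1]$, a pair $(h,\lambda)$ with $\lambda\in[0,1]$ is a sampled stochastic barrier function if $h\ge0$ on $\mathbb X$, $h\ge1$ on $\overline{\widehat{\mathbb X}\setminus\mathbb X}$, and
$$\frac1M\sum_{j=1}^Mh(f(x,d^{(j)}))\le h(x)+\lambda-\tau\qquad\forall x\in\mathbb X.$$
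At each $x\in\mathbb X$, it *claims* the $k$-step risk $\kappa=h(x)+k\lambda$.

**Problem 1 (Template-free PAC Safety Certification).** Say that a certificate *overfits at* $x$ if it claims a risk $\kappa$ there while $q_k(x)>2\kappa+\epsilon$. For a given class of systems, find the least $M^*$ such that the following holds for every $M\ge M^*$, every system in the class and every $\mathrm P$.

- *State-pointwise version:* for each $x\in\mathbb X$, with confidence $1-\delta$, no certificate overfits at $x$.
- *State-uniform version:* with confidence $1-\delta$, no certificate overfits at any $x\in\mathbb X$.

The problem is posed separately for RBFs and SBFs, and for SBFs every margin $\tau\ge0$ is allowed. The factor $2$ tolerates ordinary sampling error in large risks. Theorems 1, 2(a) and 4 do not use it.

## 3 Template-Free PAC Finite-time Safety Certification

We first identify what sampled certificates can claim. Let $h^*(x)$ be the probability that the trajectory from $x$, driven by $\widehat{\mathrm P}$, is outside $\mathbb X^\circ$ at some time $t\ge0$.

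**Lemma 1 (Certificates and the empirical system).** For every sample, every $x\in\mathbb X$ and every $k$:

(a) If a sampled RBF has $h(x)>0$, then $\hat q_k(x)=0$.

(b) If a sampled SBF claims $\kappa<1$ at $x$, then $k\tau<1$ and $\hat q_k(x)\le\kappa-k\tau$.

(c) The indicator of $\{h^*=0\}$ is a sampled RBF, and $(h^*,0)$ is a sampled SBF with margin $0$. If $f$ is continuous, there are polynomial sampled SBFs with margin $0$ whose claims at $x$ exceed $h^*(x)$ by arbitrarily little.

The problem is thus reduced to comparing the empirical risk with the true risk. At a fixed state we use the following inequality.

**Lemma 2 (Lower tail under sample reuse).** Let $k\le M$, let $\mathbb B\subseteq\mathbb D^k$ be a fixed Borel set, and let $0\le v\le q:=\mathrm P^k[\mathbb B]$. Then
$$\mathrm P^M\Big[\widehat{\mathrm P}^k[\mathbb B]\le b_{M,k}\,v\Big]\le\exp\Big(-\frac Mk\,\mathrm{kl}(v,q)\Big).$$
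In particular, $\widehat{\mathrm P}^k[\mathbb B]=0$ has probability at most $(1-q)^{M/k}$.

The lemmas are proved in Appendices A.1 and A.2.

### 3.1 Certification via Robust Barrier Functions

At a fixed state, the sample size needed to test one fixed constraint already validates all robust certificates for $M$ steps.

**Theorem 1 (State-pointwise PAC finite-time safety guarantee I).** Suppose that
$$(1-\epsilon)^M\le\delta.\tag{3}$$
Then, for each $x\in\mathbb X$, with confidence $1-\delta$, every sampled RBF satisfies
$$h(x)>0\ \Longrightarrow\ 1-q_k(x)\ge(1-\epsilon)^k\quad\text{for all }k\le M.$$
If (3) fails, this statement is false for some linear system. For any $M,\epsilon,\delta$, it is also false for some linear system when the range $k\le M$ is replaced by $k\le M+1$.

The proof is in Appendix A.3. Condition (3) holds when $M\ge\ln(1/\delta)/\epsilon$. The restriction $k\le M$ loses little, since beyond it the bound $(1-\epsilon)^k$ is below $\delta$.

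**Remark 1 (Infinite-time safety).** The certificates of [2] show that every sequence of sampled disturbances steers $x$ safely, within $K$ steps, into a robust invariant subset of $\mathbb X$ fixed in advance. Under (3), for each $x$, with confidence $1-\delta$, every such certificate with $K\le M$ implies infinite-time safety with probability at least $(1-\epsilon)^K$. To see this, take the largest $K\le M$ for which this conclusion is false, if there is one. A certificate for any smaller horizon is also one for $K$. Now apply Lemma 2 to the words of length $K$ that fail to steer $x$ safely into the invariant set.

### 3.2 Certification via Stochastic Barrier Functions

For stochastic certificates, essentially the sample size of a single Hoeffding estimate suffices for all templates and all horizons.

**Theorem 2 (State-pointwise PAC finite-time safety guarantee II).** Fix $x\in\mathbb X$.

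(a) Let $\tau\in(0,1]$ and
$$M\ge\frac{\ln(8+1/\delta)}{2\tau^2}.\tag{4}$$
With confidence $1-\delta$, every sampled SBF with margin $\tau$ satisfies
$$1-q_k(x)\ge1-k\lambda-h(x)\quad\text{for all }k.$$

(b) Fix $k$ and let $M\ge\max\{2k^2,\ 18k\ln(1/\delta)/\epsilon\}$. With confidence $1-\delta$, no sampled SBF overfits at $x$.

The proof is in Appendix A.4.

### 3.3 State-uniform Certification

An initial state chosen after seeing the data can encode information about the sample. How much of it the system can use within $k$ steps depends on the dynamics.

**Assumption 1.** For each $k$ there are $S_k,\Delta_k\ge1$ with the following property. For every fixed disturbance word of length at most $k$, whether the trajectory from $x\in\mathbb X$ leaves $\mathbb X$ during that word is determined by the signs of at most $S_k$ polynomials in $x$ of degree at most $\Delta_k$. We set $\Gamma_k=S_k\Delta_k$.

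Let $\mathbb X$ be a Boolean combination of $s$ polynomial inequalities of degree at most $r$. Composing these polynomials with the dynamics gives the following bounds, whatever the dependence of $f$ on $d$.

- If each $f(\cdot,d)$ is affine, then $\Gamma_k\le srk$.
- If each $f(\cdot,d)$ is polynomial of degree at most $p$, then $\Gamma_k\le srkp^k$.
- If each $f(\cdot,d)$ has $l$ such polynomial pieces, on regions described by the same $s$ polynomials, then $\Gamma_k\le sr(2lp)^k$. Here we compose along every sequence of at most $k$ pieces.

**Theorem 3 (State-uniform PAC finite-time safety guarantee I).** Let Assumption 1 hold, and fix $k$, $\eta\in(0,1]$ and $M\ge n$. With confidence $1-\delta$, all $x\in\mathbb X$ satisfy
$$q_k(x)\le(1+\eta)\,\hat q_k(x)+\frac{32k}{\eta M}\Big(2n\ln\frac{66\,\Gamma_kM}{n}+\ln\frac k\delta\Big).\tag{5}$$
On the same event, $\hat q_k(x)$ may be replaced by the claim of any sampled RBF or SBF at $x$.

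For affine dynamics, (5) contains no term of order $k^2/M$. In fixed dimension, it therefore remains informative far beyond $\sqrt M$ steps. For nonlinear dynamics, $\Gamma_k$ can grow exponentially, but the margin of an SBF absorbs this growth.

**Theorem 4 (State-uniform PAC finite-time safety guarantee II).** Let Assumption 1 hold with $\Gamma_k\le\Gamma^k$ for all $k$. Let $\tau\in(0,1]$, $M\ge n$ and
$$M\ge\frac{128}{\tau^2}\Big(2n\ln\frac{66\,\Gamma M}{n}+\ln\frac4\delta\Big).\tag{6}$$
With confidence $1-\delta$, every sampled SBF with margin $\tau$ satisfies
$$1-q_k(x)\ge1-k\lambda-h(x)\quad\text{for all }x\in\mathbb X\text{ and all }k.$$

All three system classes above admit $\Gamma=2lprs$. Condition (6) is met with $M=O\big((n\ln(2\Gamma/\tau)+\ln(1/\delta))/\tau^2\big)$. The two theorems are proved in Appendices A.5 and A.6.

### 3.4 Optimal Sample Sizes

The preceding bounds solve Problem 1 up to constant factors.

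**Theorem 5 (Sample complexity of template-free certification).** Fix $\delta\in(0,1/2)$, $s\ge2$, $r\ge3$ and $p\ge2$. For all $k\ge1$, $n\ge4$ and $\epsilon\le1/16$, the threshold $M^*$ has the following order, with constants depending only on $\delta,s,r,p$.

| Version and class of systems | RBFs | SBFs |
|---|---|---|
| Pointwise; all systems, of any dimension | $\dfrac k\epsilon$ | $\dfrac k\epsilon+k^2$ |
| Uniform; dimension $n$, affine in $x$ | $\dfrac{nk}\epsilon\ln\dfrac k\epsilon$ | $\dfrac{nk}\epsilon\ln\dfrac k\epsilon$ |
| Uniform; dimension $n$, degree at most $p$ in $x$ | $\dfrac{nk}\epsilon\Big(k+\ln\dfrac1\epsilon\Big)$ | $\dfrac{nk}\epsilon\Big(k+\ln\dfrac1\epsilon\Big)$ |

In the last two rows, $\mathbb X$ is described by at most $s$ polynomials of degree at most $r$. The SBF column is unchanged if only polynomial barrier functions, of unrestricted degree, are allowed.

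The proof, in Appendix A.7, uses the systems of Section 4.

**Remark 2 (Relationship with existing works).** For a linear template with $m$ parameters, [1, Theorem 2] certifies $k$-step risk $\epsilon$ uniformly over states from $(2k/\epsilon)(m+\ln(1/\delta))$ samples. It applies to the optimizer of the robust program. Our uniform bounds apply to every feasible certificate of either type. Their order is smaller once $m$ is large compared with $n\ln(k/\epsilon)$ for affine dynamics, or with $n(k+\ln(1/\epsilon))$ for polynomial dynamics. For comparison, a full polynomial template of degree $g$ has $m=\binom{n+g}{g}$.

For small templates the scenario bound remains preferable, as the constants in (5) and (6) are large. The robust guarantees of [1] also keep the trajectory in $\{h>0\}$, whereas ours concern the safe set $\mathbb X$, as in [1, Problem 1]. Finally, our lower bounds concern the rule that trusts every sampled certificate. They do not apply to procedures that restrict the template or test it further.

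## 4 Examples

We give four systems on which sampled certificates overfit, and then compare sample sizes. In each example, Lemma 1(c) converts a small value of $h^*$ into a certificate. The resulting RBFs are indicator functions.

**Example 1 (An unseen rare event).** Let $x(t+1)=d(t)$, $\mathbb X=[-\frac12,\frac12]$ and $x=0$. The disturbance is $1$ with probability $\theta$ and $0$ otherwise. Then $q_k(0)=1-(1-\theta)^k$. With probability $(1-\theta)^M$, all samples vanish and $h^*(0)=0$.

**Example 2 (The birthday effect).** Let $k\ge2$ and let $d$ be uniform on $\{1,\dots,Q\}$. On $\mathbb R^k\times\mathbb R$, consider the linear system
$$y(t+1)=\big(d(t),y_1(t),\dots,y_{k-1}(t)\big),\qquad c(t+1)=c(t)/2,$$
started at $x=(0,1)$. The safe set is the cube $[-Q-1,Q+1]^{k+1}$ with the open set
$$\big\{\,|2^kc-1|<\tfrac14\ \text{ and }\ |y_i-y_j|>\tfrac12\ \ \forall i<j\,\big\}$$
removed. The trajectory leaves $\mathbb X$ at time $k$ if the first $k$ disturbances are distinct. Otherwise it stays in $\mathbb X^\circ$ forever. Hence, almost surely,
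$$h^*(x)\le b_{M,k},\qquad\text{while}\qquad q_k(x)=b_{Q,k}\to1\ \text{ as }Q\to\infty.\tag{7}$$

**Example 3 (Affine dynamics).** Let $n\ge4$ and $\mathbb D=[0,1]$, and let $\mathbb X$ be the closed unit ball of $\mathbb R^{n-1}\times\mathbb R$. Consider
$$a(t+1)=a(t),\qquad y(t+1)=\sum_{i=1}^{n-1}a_i(t)\,d(t)^{i-1}.$$
The initial state can store a polynomial that peaks only at disturbances missing from the sample.

**Proposition 1.** Let $\epsilon\le1/16$, $J=\lfloor n/2\rfloor-1$ and $K=\lfloor k/(2\epsilon)\rfloor$. There is a law $\mathrm P$ for Example 3 such that, for every $M\le\frac14JK\ln K$, with probability at least $1/2$ some $x\in\mathbb X$ has $h^*(x)=0$ and $q_k(x)>\epsilon$.

**Example 4 (Quadratic dynamics).** Let $n\ge3$ and $\nu=\lfloor(n-1)/2\rfloor$. The state is $x=(y,z,c)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$, with one extra coordinate held at zero if $n$ is even. The disturbance is $(o,v)\in[0,1]\times[0,1]^\nu$, and
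$$\begin{cases}y(t+1)=(1-o(t))\,y(t)+v(t),\\ z_i(t+1)=3z_i(t)^2-2,\qquad i=1,\dots,\nu,\\ c(t+1)=c(t)/4.\end{cases}$$
The safe set is
$$\mathbb X=\{\,\|x\|^2\le2n,\ \ 4c\,y^\top z\le\|y\|^2+c^2\,\}.$$
The register $y$ remembers the latest rare disturbance. The chaotic coordinates $z$ read out a list stored in the initial state, at a rate of $\nu$ bits per step. The system fails when the remembered disturbance is on the list. There are order $k$ chances to receive one of order $nk$ listed values, which explains the factor $nk^2$.

**Proposition 2.** Let $\epsilon\le1/16$. There is a law $\mathrm P$ for Example 4 such that, for every $M\le\nu k^2/(32\epsilon)$, with probability at least $1/2$ some $x\in\mathbb X$ has $h^*(x)=0$ and $q_k(x)>\epsilon$.

The propositions are proved in Appendices A.8 and A.9. In both examples, the dynamics and the safe set depend only on $n$.

Table 1 evaluates the state-pointwise formulas at parameter values taken from the experiments of [1]. No optimization problem was re-solved. The SBF entries for [1] are lower estimates, obtained by setting the feature bound $R$ in its Theorem 3 to zero.

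**Table 1.** Sufficient sample sizes for $\delta=0.001$.

| Setting | [1], one step | This paper | Horizons covered here |
|---|---|---|---|
| RBF, $\epsilon=0.01$, VC bound $15$ | $66{,}353$ | $688$ | $k\le688$ |
| RBF, $\epsilon=0.01$, VC bound $45$ | $190{,}764$ | $688$ | $k\le688$ |
| SBF, $\tau=0.02$, coefficient bound $8$ | $>2.2\times10^6$ | $8{,}645$ | all |
| SBF, $\tau=0.01$, coefficient bound $8$ | $>8.8\times10^6$ | $34{,}579$ | all |
| SBF, $\tau=0.01$, coefficient bound $30$ | $>1.2\times10^8$ | $34{,}579$ | all |

## 5 Conclusion

The safety claim of a sample-based barrier certificate can be validated without reference to its template. At a fixed initial state this holds for arbitrary known dynamics. Uniformly over states it holds for piecewise polynomial systems with semi-algebraic safe sets, and the worst-case cost separates affine from quadratic dynamics. The results apply to the programs of [1] without modification.

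The birthday system has dimension $k+1$, and Theorem 3 shows that affine systems of fixed dimension, with safe sets of bounded complexity, do not require the $k^2$ term. We do not know whether a single polynomial system can force that term at an initial state chosen before sampling.

## Appendix A. Proofs in the Paper

We use two published results.

- **Finner's inequality [16].** Let $Y_1,\dots,Y_M\ge0$ be functions of independent random variables, each of which is an argument of at most $k$ of the $Y_j$. Then $\mathrm E\prod_jY_j\le\prod_j(\mathrm EY_j^k)^{1/k}$.
- **Warren's bound, in the form given in [19].** A family of $m\ge n$ polynomials of degree at most $\Delta$ on $\mathbb R^n$, with $\Delta\ge1$, realizes at most $(8e\Delta m/n)^n$ sign vectors in $\{-,0,+\}^m$.

Suprema over $x\in\mathbb X$ of jointly Borel functions are universally measurable, and we work with completed measures.

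### A.1 The proof of Lemma 1

(a) Suppose $x\in\mathbb X$ and $h(x)>0$. Each $f(x,d^{(j)})$ lies in $\widehat{\mathbb X}$ and has positive barrier value, so it lies in $\mathbb X$. Induction gives $\hat q_k(x)=0$.

(b) Suppose first that $\lambda<\tau$. From every state of $\mathbb X$, some sample lowers $h$ by at least $\tau-\lambda$. Since $h\ge0$ on $\mathbb X$, repeating this choice leads from $x$ to $\widehat{\mathbb X}\setminus\mathbb X$, where $h\ge1$. Then $h(x)\ge1$, contradicting $\kappa<1$.

Hence $\lambda\ge\tau$ and $k\tau\le\kappa<1$. The inequality $\hat q_t\le h+t(\lambda-\tau)$ holds on $\widehat{\mathbb X}$ for $t=0$, and on $\widehat{\mathbb X}\setminus\mathbb X$ for all $t$. The empirical version of (2) extends it to all of $\widehat{\mathbb X}$ by induction on $t$.

(c) We have $h^*=1$ outside $\mathbb X^\circ$, and hence on $\overline{\widehat{\mathbb X}\setminus\mathbb X}$. Also $\widehat{\mathrm P}h^*(f(y,\cdot))\le h^*(y)$ for every $y$, with equality on $\mathbb X^\circ$. This gives the SBF. It also shows that every sample maps $\{h^*=0\}$ into itself, which gives the RBF.

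Now let $f$ be continuous. Fix $\theta\in(0,\frac12]$ and an integer $K_0\ge\theta^{-2}$. Choose a continuous $g:\mathbb R^n\to[0,1]$ that equals $1$ outside $\mathbb X^\circ$ and vanishes at the finitely many points of $\mathbb X^\circ$ reachable from $x$ in at most $K_0$ sampled steps. For the empirical system started at $y$, put
$$V(y)=\sup_T\widehat{\mathrm E}\,[\,g(x(T))-\theta T\,],$$
where $T$ ranges over bounded stopping times. Let $V_K$ be the supremum over $T\le K$. Then $V_0=g$ and
$$V_{K+1}(y)=\max\{g(y),\ \widehat{\mathrm P}V_K(f(y,\cdot))-\theta\},$$
so each $V_K$ is continuous.

Stopping times with $\widehat{\mathrm E}T>1/\theta$ have negative value and can be ignored. Truncating any other stopping time at $K$ loses at most $1/(\theta K)$, by Markov's inequality. Thus $0\le V-V_K\le1/(\theta K)$. It follows that $V$ is continuous, $V\ge g$, and $\widehat{\mathrm P}V(f(y,\cdot))\le V(y)+\theta$. By the choice of $g$,
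$$V(x)\le V_{K_0}(x)+\theta\le h^*(x)+\theta.$$

By the Weierstrass theorem, there is a polynomial $h$ with $V\le h\le V+\theta$ on $\widehat{\mathbb X}$. Then $(h,2\theta)$ is a sampled SBF with margin $0$, and its claim at $x$ is at most $h^*(x)+2(k+1)\theta$. ∎

### A.2 The proof of Lemma 2

Let $U$ be the fraction of ordered $k$-tuples of distinct indices whose samples form a word in $\mathbb B$. Discarding tuples with a repeated index gives $\widehat{\mathrm P}^k[\mathbb B]\ge b_{M,k}U$. It therefore suffices to bound $\mathrm P^M[U\le v]$.

Let $I_j$ indicate that $(d^{(j)},\dots,d^{(j+k-1)})\in\mathbb B$, with indices taken modulo $M$. Each $I_j$ is Bernoulli with mean $q$, and each sample enters exactly $k$ of them. Moreover, $U$ is the average of $\frac1M\sum_jI_j$ over all permutations of the sample. For $\theta\ge0$, Jensen's inequality followed by Finner's gives
$$\mathrm E\,e^{-\theta MU/k}\le\mathrm E\prod_{j=1}^Me^{-\theta I_j/k}\le(1-q+qe^{-\theta})^{M/k}.$$
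By Markov's inequality,
$$\mathrm P^M[U\le v]\le\big(e^{\theta v}(1-q+qe^{-\theta})\big)^{M/k}.$$
The infimum of the base over $\theta\ge0$ is $e^{-\mathrm{kl}(v,q)}$. ∎

### A.3 The proof of Theorem 1

The numbers $q_k(x)$ do not depend on the sample. If $1-q_k(x)\ge(1-\epsilon)^k$ for all $k\le M$, there is nothing to prove. Otherwise, fix a $k\le M$ for which this fails. By Lemma 1(a), a sampled RBF with $h(x)>0$ exists only if $\hat q_k(x)=0$. Apply Lemma 2 to the words of length $k$ that drive $x$ out of $\mathbb X$. It shows that this event has probability at most
$$(1-q_k(x))^{M/k}<(1-\epsilon)^M\le\delta.$$

If (3) fails, use Example 1 with $\theta>\epsilon$ chosen so that $(1-\theta)^M>\delta$. With probability greater than $\delta$, a sampled RBF accepts $x=0$, although $1-q_1(0)<1-\epsilon$.

For the last assertion, use Example 2 with $k=M+1$. By (7), $h^*(x)=0$ almost surely, so a sampled RBF accepts $x$. For large $Q$, however, $1-q_k(x)<(1-\epsilon)^k$. ∎

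### A.4 The proof of Theorem 2

Write $q_k=q_k(x)$ and $\hat q_k=\hat q_k(x)$.

(a) Put $A=M\tau^2$. By (4), $A>1$. If some SBF claims $\kappa<q_k$, then Lemma 1(b) gives $k\tau<1$ and $\hat q_k<q_k-k\tau$. We bound the probability of the latter event for each $k<1/\tau$. Such $k$ satisfy $k\le M$, and we may assume $q_k>k\tau$.

Set
$$u_k=k\tau-\frac{k(k-1)}{2M},\qquad v=q_k-u_k.$$
Since $k/M<1/(M\tau)<\tau$, we have $0<u_k\le k\tau$ and $0<v<q_k$. By (1),
$$b_{M,k}\,v\ge v-(1-b_{M,k})\ge q_k-k\tau.$$
Lemma 2 and Pinsker's inequality $\mathrm{kl}(v,q_k)\ge2u_k^2$ now give
$$\mathrm P^M[\hat q_k<q_k-k\tau]\le e^{-2Mu_k^2/k}\le e^{-2kA+2k(k-1)\tau}\le e^{-2kA+2(k-1)}.$$
The sum of the right-hand side over all $k\ge1$ is $1/(e^{2A}-e^2)$. This is at most $\delta$ by (4), since $e^2<8$.

(b) By Lemma 1(b), overfitting requires $q_k>\epsilon$ and $\hat q_k<q_k/2$. Since $M\ge2k^2$, we have $b_{M,k}\ge3/4$. Thus overfitting implies $\hat q_k\le b_{M,k}v$ with $v=2q_k/3$. The standard bound $\mathrm{kl}(v,q)\ge(q-v)^2/(2q)$, valid for $v\le q$, gives $\mathrm{kl}(v,q_k)\ge\epsilon/18$. By Lemma 2, the probability is at most $e^{-M\epsilon/(18k)}\le\delta$. ∎

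### A.5 The proof of Theorem 3

Consider the class
$$\mathbb F=\{\,d\mapsto q_t(f(x,d)):x\in\mathbb X,\ 0\le t<k\,\}.$$
Its members take values in $[0,1]$, and it depends on neither the sample nor the certificate. Let $L$ denote the expression in large parentheses in (5).

**Step 1 (Covering).** We show that, for every probability measure $\mu$ on $\mathbb D$ and every $\zeta\in(0,1]$, the class $\mathbb F$ contains a $\zeta$-net for $L^1(\mu)$ of size at most $k(48\Gamma_k/\zeta)^{2n}$.

Fix $t<k$. For $w\in\mathbb D^t$, let $I_x(d,w)$ indicate that the word $(d,w)$ drives $x$ out of $\mathbb X$. Then
$$q_t(f(x,d))=\int I_x(d,w)\,\mathrm P^t(\mathrm dw).$$
Suppose that $x_1,\dots,x_N$ give functions at pairwise $L^1(\mu)$-distance greater than $\zeta$. Any two of the indicators $I_{x_i}$ then differ with probability greater than $\zeta$ under $\mu\otimes\mathrm P^t$.

We claim that $N\le(48\Gamma_k/\zeta)^{2n}$, and may assume $\ln N>n$. Draw $J=\lceil2\ln N/\zeta\rceil$ independent words from $\mu\otimes\mathrm P^t$, noting that $n\le J\le3\ln N/\zeta$. Since $\binom N2e^{-\zeta J}<1$, some outcome separates every pair of indicators. Their values on these words are determined by the signs of $JS_k$ polynomials. Warren's bound therefore gives $N\le(8e\Gamma_kJ/n)^n$. With $\omega=N^{1/n}$, and using $\ln\omega\le2\sqrt\omega/e$, we obtain
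$$\omega\le\frac{24e\Gamma_k}\zeta\ln\omega\le\frac{48\Gamma_k}\zeta\sqrt\omega.$$
This proves the claim. A maximal separated family is a net, and we take the union of these nets over $t$.

**Step 2 (A uniform one-step inequality).** Put
$$a=\frac\eta{1+2\eta},\qquad\beta=\frac a{2(1+a)^2},\qquad N_0=k\Big(\frac{48\Gamma_kM}n\Big)^{2n}.$$
For $F\in\mathbb F$, let $\xi_F=\mathrm PF-F$, which takes values in $[-1,1]$. Define
$$Z=\sup_{F\in\mathbb F}\sum_{j=1}^M\big(\xi_F(d^{(j)})-a\,\xi_F(d^{(j)})^2\big).$$
Let $\tilde d^{(1)},\dots,\tilde d^{(M)}$ be an independent copy of the sample, and set $W(u,v)=u-v-au^2$. Since $\mathrm P\xi_F=0$, Jensen's inequality gives
$$\mathrm E\,e^{\beta Z}\le\mathrm E\exp\Big(\beta\sup_{F\in\mathbb F}\sum_jW\big(\xi_F(d^{(j)}),\xi_F(\tilde d^{(j)})\big)\Big).\tag{8}$$
Swapping each pair $(d^{(j)},\tilde d^{(j)})$ independently with probability $1/2$ leaves the right-hand side unchanged. We condition on the $2M$ points and average over the swaps.

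Apply Step 1 with $\zeta=n/M$, taking $\mu$ to be the average of $\mathrm P$ and the empirical law of the $2M$ points. The net has at most $N_0$ elements and does not depend on the swaps. If $\|F-G\|_{L^1(\mu)}\le n/M$, then the sum of $|\xi_F-\xi_G|$ over the $2M$ points is at most $4n$. On $[-1,1]^2$, the function $W$ is $(1+2a)$-Lipschitz in each argument. Restricting the supremum in (8) to the net therefore lowers it by at most $4n(1+2a)$.

For one net element and one pair, write $W(u,v)=A-B$ and $W(v,u)=-A-B$, where
$$A=(u-v)\Big(1-\frac a2(u+v)\Big),\qquad B=\frac a2(u^2+v^2).$$
We have $A^2\le2(1+a)^2(u^2+v^2)=2B/\beta$. Hence the average of $e^{\beta W}$ over the swap is
$$\cosh(\beta A)\,e^{-\beta B}\le e^{\beta^2A^2/2-\beta B}\le1.$$
Multiplying over the independent swaps and summing over the net gives $\mathrm Ee^{\beta Z}\le N_0e^{4n(1+2a)\beta}$.

By Markov's inequality, with confidence $1-\delta$ we have $Z\le\beta^{-1}\ln(N_0/\delta)+4n(1+2a)$. On this event,
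$$(1+2\eta)Z\le\frac{2(1+3\eta)^2}\eta\ln\frac{N_0}\delta+4n(1+4\eta)\le\frac{32}\eta\Big(\ln\frac{N_0}\delta+\frac{5n}8\Big)\le\frac{32L}\eta.\tag{9}$$
The last step uses $48e^{5/16}<66$.

**Step 3 (Iteration through a convex transform).** Work on the event (9). Put $\psi(v)=v+\eta v^2$ and $\sigma=32L/(\eta M)$. For $F\in\mathbb F$, we expand $\psi$ exactly around $\mathrm PF$. Since $1\le\psi'(\mathrm PF)\le1+2\eta=\eta/a$,
$$\psi(\mathrm PF)-\widehat{\mathrm P}\psi(F)=\psi'(\mathrm PF)\,\widehat{\mathrm P}\xi_F-\eta\,\widehat{\mathrm P}\xi_F^2\le\psi'(\mathrm PF)\,\frac ZM\le\sigma.\tag{10}$$

We claim that $\psi(q_t)\le(1+\eta)\hat q_t+t\sigma$ everywhere, for all $t\le k$. This holds for $t=0$, and outside $\mathbb X$ for every $t$, because $\psi(0)=0$ and $\psi(1)=1+\eta$. For $x\in\mathbb X$ and $t<k$, relations (2) and (10) and the induction hypothesis give
$$\psi(q_{t+1}(x))\le\widehat{\mathrm P}\,\psi\big(q_t(f(x,\cdot))\big)+\sigma\le(1+\eta)\hat q_{t+1}(x)+(t+1)\sigma.$$
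Since $q_k\le\psi(q_k)$, inequality (5) follows. Finally, every claim satisfies $\kappa\ge\hat q_k(x)$. This follows from Lemma 1 if $\kappa<1$, and is trivial otherwise. ∎

### A.6 The proof of Theorem 4

Let $L_0$ be the expression in parentheses in (6). For each $k<1/\tau$, apply Theorem 3 with $\eta=k\tau/2$ and confidence parameter $\delta2^{-k}$. Since $M\ge n$ and $k2^k\le4^k$,
$$2n\ln\frac{66\,\Gamma^kM}n+\ln\frac{k2^k}\delta\le kL_0.$$
By a union bound, with confidence $1-\delta$, all such $k$ and all $x\in\mathbb X$ satisfy
$$q_k(x)\le\hat q_k(x)+\frac{k\tau}2+\frac{64kL_0}{\tau M}\le\hat q_k(x)+k\tau.$$
If an SBF claims $\kappa<1$ at $x$, then Lemma 1(b) gives $k<1/\tau$ and hence $q_k(x)\le\kappa$. Claims $\kappa\ge1$ are trivially valid. ∎

### A.7 The proof of Theorem 5

**Upper bounds.** An RBF overfits at $x$ only if $q_k(x)>\epsilon$ and $\hat q_k(x)=0$. For $M\ge k$, Lemma 2 bounds the probability of this by $e^{-\epsilon M/k}$. Together with Theorem 2(b), this gives the first row.

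For the other rows, take $\eta=1$ in Theorem 3. There is an absolute constant $C$ such that the last term of (5) is at most $\epsilon$ whenever
$$\frac Mn\ge C\,\frac k\epsilon\ln\frac{k\Gamma_k}{\epsilon\delta}.$$
Substituting $\Gamma_k\le srk$ and $\Gamma_k\le srkp^k$ gives the stated orders.

**Lower bounds.** By Lemma 1(c), a state with $h^*(x)=0$ and $q_k(x)>\epsilon$ admits both an overfitting RBF and an overfitting polynomial SBF.

In Example 1, take $\theta=2\epsilon/k$. Then $q_k(0)\ge1-e^{-2\epsilon}>\epsilon$. For $M\le k/(4\epsilon)$, we have $h^*(0)=0$ with probability at least $1-M\theta\ge1/2>\delta$. This gives the term $k/\epsilon$.

In Example 2, choose $Q$ with $b_{Q,k}\ge0.9$. For $M\le k(k-1)/2$, relations (1) and (7) give, almost surely,
$$2h^*(x)+\epsilon\le\frac2e+\frac1{16}<0.9\le q_k(x).$$
So a polynomial SBF overfits at $x$. This gives the term $k^2$.

Proposition 1 gives the lower bound in the second row. The class in the third row contains both Example 3 and Example 4. The larger of the bounds in Propositions 1 and 2 has order at least $(nk/\epsilon)(k+\ln(1/\epsilon))$. ∎

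### A.8 The proof of Proposition 1

Note that $J\ge1$ and $K\ge8$. Let $\mathrm P$ be uniform on $Q=JK$ points of $[0,1]$, and let $Y$ count the points missing from the sample. Since $M\le\frac14Q\ln K$ and $Q/(Q-1)\le8/7$,
$$\mathrm EY=Q(1-1/Q)^M\ge Qe^{-M/(Q-1)}\ge JK^{5/7}\ge4J.$$
The indicators of missing points are pairwise negatively correlated, so $\operatorname{Var}Y\le\mathrm EY$. Chebyshev's inequality gives
$$\mathrm P^M[Y<J]\le\frac{16}{9\,\mathrm EY}<\frac12.$$

Suppose that $J$ distinct points $u_1,\dots,u_J$ are missing. The polynomial
$$g(d)=1-\prod_{i=1}^J(d-u_i)^2$$
has degree $2J\le n-2$. It equals $1$ at each $u_i$, and at the other atoms it takes values in $[0,\rho]$ for some $\rho<1$. Let $\bar a\in\mathbb R^{n-1}$ be its coefficient vector. Choose $\alpha>0$ with
$$\alpha^2(\|\bar a\|^2+\rho^2)<1<\alpha^2(\|\bar a\|^2+1).$$
From $x=(\alpha\bar a,0)$, the trajectory stays in the open unit ball until some $u_i$ occurs, and then leaves $\mathbb X$. Hence $h^*(x)=0$ and
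$$q_k(x)=1-(1-1/K)^k\ge1-e^{-2\epsilon}>\epsilon.\qquad∎$$

### A.9 The proof of Proposition 2

**The law.** Let $e_1,\dots,e_\nu$ be the standard basis of $\mathbb R^\nu$. For $1\le i\le\nu$ and $1\le u\le k$, give the atom $d_{i,u}=(1,4^{-u}e_i)$ probability $\theta=8\epsilon/(\nu k^2)$. These atoms have total mass $\ell=8\epsilon/k\le1/(2k)$. Put the remaining mass at $(0,0)$.

**The initial state.** Given the sample, set $y(0)=0$ and $c(0)=1$, so that $c(t)=4^{-t}$. Define each $z_i$ backwards from the fixed point $z_i(k+1)=1$ by
$$z_i(t)=\pm\sqrt{(z_i(t+1)+2)/3},\qquad t=k,\dots,0.$$
Take the plus sign exactly when $t\ge1$ and $d_{i,t}$ is missing from the sample. This defines an orbit of $z\mapsto3z^2-2$ with $1/\sqrt3\le|z_i(t)|\le1$ for all $t\ge0$. Let $x$ be the resulting initial state. Along every trajectory from $x$ driven by these disturbances, the norm constraint in $\mathbb X$ holds strictly.

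**Sampled trajectories are safe.** At time $t$, either $y=0$, or $y=4^{-u}e_i$, where $d_{i,u}$ is the latest nonzero disturbance. In the first case, the second constraint of $\mathbb X$ holds strictly because $c>0$. In the second case, dividing that constraint by $4^{-t-u}$ turns it into
$$4z_i(t)\le4^{t-u}+4^{u-t}.\tag{11}$$
For $t\ne u$, the right-hand side is at least $17/4$, so (11) holds strictly. For $t=u$, it reads $z_i(u)\le1/2$. This holds strictly if $d_{i,u}$ was sampled. It fails if $d_{i,u}$ is missing, because $1/\sqrt3>1/2$. Every sampled trajectory therefore stays in $\mathbb X^\circ$ forever, and $h^*(x)=0$.

**The true risk.** For a missing atom $d_{i,u}$, consider the event that exactly one of the first $k$ disturbances is nonzero, that it equals $d_{i,u}$, and that it is among the first $u$. By (11), this event forces an exit at time $u$. Its probability is $u\theta(1-\ell)^{k-1}\ge u\theta/2$. These events are disjoint, so
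$$q_k(x)\ge\frac\theta2H,\qquad H=\sum_{(i,u):\ d_{i,u}\text{ missing}}u.$$
Let $H_0=\nu k(k+1)/2$ be the same sum over all pairs $(i,u)$. Each atom appears in the sample with probability at most $M\theta\le1/4$, so $\mathrm E[H_0-H]\le H_0/4$. By Markov's inequality, $H>H_0/2$ with probability at least $1/2$. On that event,
$$q_k(x)>\frac{\theta\nu k^2}8=\epsilon.\qquad∎$$
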